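\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\var}{\operatorname{var}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\e}{\epsilon}

\title{The least favorable noise in the small-noise limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X$ be non-degenerate and square-integrable. A least favorable noise is an independent $Y$ of variance at most $\e^2$ that maximizes the mean square error of predicting $X$ from $X+Y$. Write the maximal error as $\e^2-D(X,\e)$. For every $X$, we prove that $D(X,\e)/\e^4$ converges as $\e\downarrow0$ to a Fisher-type information $K(X)\in[1/\var X,\infty]$, defined by a minimization over L\'evy processes. When $K(X)$ is finite, an increment of a minimizing process is least favorable up to $o(\e^4)$, and sums of least favorable noises have only minimizing processes as limits. We have $K(X)=1/\var X$ exactly when $X$ is infinitely divisible. If $X$ has a density of bounded variation on a bounded interval, with positive limits at both ends, then $D(X,\e)$ has order $\e^3$, and we give explicit formulas for the constant and for the limit law of the rescaled noise. For a density with finitely many steps, this law gives the exact and unique least favorable noise for all small $\e$. Finally, we find the order of $D(X,\e)$ for every Beta distribution.
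\end{abstract}

\section{Introduction}

Ernst, Kagan and Rogers \cite{EKR} asked which noise $Y$, independent of a given signal $X$ and of variance at most $\e^2$, maximizes the prediction error $E[X-E[X|X+Y]]^2$. They gave conditions for optimality and solved the problem for infinitely divisible $X$. Huang \cite{Huang} proved that a maximizer $\hat Y_\e$ always exists and has variance $\e^2$. He also observed that the optimality conditions can rarely be checked. His proof is by compactness and does not identify $\hat Y_\e$.

The infinitely divisible case is special because the noise can force the best predictor to be linear. This is possible when a suitable power of the characteristic function of $X$ is again a characteristic function \cite{AVR}. Akyol, Rose and Ba\c{s}ar \cite[Section VII]{ARB} describe the remaining case as open. This paper asks what the least favorable noise looks like in that case when $\e$ is small.

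For noise $\e W$ of a fixed shape, the small-noise limit is studied in \cite{WV}. For Gaussian noise, Brown's identity \cite{Brown} gives the error $\e^2-J(X)\e^4+o(\e^4)$ if the Fisher information $J(X)$ is finite. An adversary, however, need not keep the shape fixed. It may spend its variance on rare jumps of any size. We shall see that this replaces $J(X)$ by a minimum over L\'evy processes, which can be finite even when $X$ is discrete.

We next fix notation. Throughout, $0<\sigma^2=\var X<\infty$, and $\|\cdot\|$ is the $L^2$ norm. A \emph{noise} is a centered square-integrable random variable independent of $X$. As in \cite{Huang}, let $L(X,\e)$ be the infimum of $\var E[X|X+Y]$ over noises with $E[Y^2]\le\e^2$. We use one result from that paper \cite[Theorems 4 and 7]{Huang}: the infimum is attained, and every minimizer has $E[Y^2]=\e^2$. Put
\[
\Delta(Y):=\|E[Y|X+Y]\|^2 .
\]
The errors in predicting $X$ and $Y$ differ only in sign, so the prediction error is $E[Y^2]-\Delta(Y)$. Its maximum is therefore $\e^2-D(X,\e)$, where
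\begin{equation}\label{eq:D}
D(X,\e):=L(X,\e)-\sigma^2+\e^2=\min_{E[Y^2]=\e^2}\Delta(Y).
\end{equation}
The least favorable noises are exactly the minimizers in \eqref{eq:D}. Our results are as follows.
\begin{enumerate}[(i)]
\item For every $X$, the ratio $D(X,\e)/\e^4$ converges to the \emph{L\'evy--Fisher information} $K(X)$ defined in \eqref{eq:K}. If $K(X)<\infty$, then $\hat Y_\e$ is asymptotically an increment of an optimal L\'evy process, in the sense of Theorem \ref{thm:main}.
\item Suppose $X$ has a density of bounded variation on a bounded interval, with positive limits at both ends. Then $D(X,\e)\sim\e^3/\kappa$, and $\hat Y_\e/\e$ converges in law. Both $\kappa$ and the limit are explicit in terms of the jumps of the density (Theorem \ref{thm:jump}).
\item If the density is a step function with finitely many steps, the formulas in (ii) are exact for all small $\e$, and the law of $\hat Y_\e$ is then unique (Theorem \ref{thm:step}).
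\item For Beta-type densities we find the order of $D(X,\e)$. Every power $\e^\gamma$ with $2<\gamma\le4$ occurs (Theorem \ref{thm:beta}).
\end{enumerate}
Result (iii) solves the problem exactly, at small noise, for a dense class of signals none of which is infinitely divisible. We do not determine $\hat Y_\e$ for general $X$ at a fixed $\e$, nor the order of $D(X,\e)$ for every $X$ with $K(X)=\infty$.

All of our lower bounds start from the projection inequalities
\begin{equation}\label{eq:test}
\Delta(Y)\ge E[2Y\phi(S)-\phi(S)^2],\qquad
|E[Y\phi(S)]|\le\Delta(Y)^{1/2}\|\phi(S)\|,
\end{equation}
which hold whenever $\phi(S)$ is square-integrable. Here and below $S=X+Y$.

Section \ref{sec:info} introduces $K(X)$ and proves its Cram\'er--Rao and Stam inequalities. Section \ref{sec:levy} proves (i), Section \ref{sec:jump} proves (ii) and (iii), and Section \ref{sec:beta} proves (iv). One lemma is proved in the Appendix.

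\section{Properties of the L\'evy--Fisher information}\label{sec:info}

In this section we define $K(X)$ and establish its basic properties (Proposition \ref{prop:K}).

For a probability measure $\rho$ on $\R$, let $Z^\rho$ be the L\'evy process with
\[
E[e^{iuZ^\rho_t}]=e^{t\Psi_\rho(u)},\qquad
\Psi_\rho(u)=\int\frac{e^{iuy}-1-iuy}{y^2}\,\rho(dy).
\]
The integrand is $-u^2/2$ at $y=0$. By Kolmogorov's representation, the laws of the $Z_t^\rho$ are exactly the centered infinitely divisible laws of variance $t$. The measure $\delta_0$ gives Brownian motion, and $\delta_1$ gives the compensated Poisson process.

Let $\T$ be the space of $C^1$ functions with bounded derivative. For $\phi\in\T$, set
\[
\nabla_y\phi(x)=\int_0^1\phi'(x+sy)\,ds,\qquad
A_\rho\phi(x)=\int\nabla_y\phi(x)\,\rho(dy).
\]
Thus $\nabla_y\phi(x)=(\phi(x+y)-\phi(x))/y$ for $y\ne0$. We define
\begin{equation}\label{eq:K}
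I(X;\rho):=\sup_{\phi\in\T}E[2A_\rho\phi(X)-\phi(X)^2],\qquad
K(X):=\inf_\rho I(X;\rho).
\end{equation}
For each $\phi\in\T$ there are $\phi_n\in C_c^\infty$ with uniformly bounded derivatives such that $\phi_n\to\phi$ and $\phi_n'\to\phi'$ pointwise. So the supremum may also be taken over $C_c^\infty$.

By homogeneity, $I(X;\rho)\le C$ if and only if $|E[A_\rho\phi(X)]|\le C^{1/2}\|\phi(X)\|$ for all $\phi\in\T$. By the Riesz theorem, $I(X;\rho)$ is finite exactly when there is a function $\psi$, with $\psi(X)$ square-integrable, such that
\begin{equation}\label{eq:score}
E[A_\rho\phi(X)]=E[\psi(X)\phi(X)],\qquad\phi\in\T .
\end{equation}
We call $\psi$ the \emph{score} of $\rho$. The variable $\psi(X)$ is unique, and $I(X;\rho)=\|\psi(X)\|^2$. Taking $\phi=1$ and $\phi(x)=x$ gives $E[\psi(X)]=0$ and $E[X\psi(X)]=1$.

For particular fixed $\rho$, these functionals are known. The quantity $I(X;\delta_0)$ is Huber's form of $J(X)$. It equals $\int f'^2/f$ if $X$ has an absolutely continuous density $f$, and is infinite otherwise \cite[Theorem 4.2]{Huber}. For $X$ on the non-negative integers, $I(X;\delta_1)$ is the information of Johnstone and MacGibbon \cite{JM}. For $\rho$ on the positive integers, it is an affine function of the Katti--Panjer information of Barbour, Johnson, Kontoyiannis and Madiman \cite{BJKM}. It differs from the nonlocal information of \cite{MZ}, which is an entropy dissipation. We are not aware of earlier work on the minimum over $\rho$.

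The first lemma is the Stein identity for infinitely divisible laws; see Arras and Houdr\'e \cite[Theorem 3.1 and Remark 3.1]{AH}.

\begin{lemma}\label{lem:stein}
Let $t>0$ and let $V$ be square-integrable. Then $E[V\phi(V)]=tE[A_\rho\phi(V)]$ for all $\phi\in\T$ if and only if $V$ has the law of $Z_t^\rho$.
\end{lemma}

\begin{proof}
Let $\chi$ be the characteristic function of $V$. For $\phi(x)=e^{iux}$ the identity reads $\chi'(u)=t\Psi_\rho'(u)\chi(u)$. This holds for all $u$ exactly when $\chi=e^{t\Psi_\rho}$. The identity extends from exponentials to $C_c^\infty$ by Fourier inversion, and then to $\T$ by approximation.
\end{proof}

The second lemma shows that variance cannot escape into ever larger jumps.

\begin{lemma}\label{lem:tight}
Suppose $C_n\to C<\infty$, $\eta_n\to0$, and the probability measures $\rho_n$ satisfy
\[
|E[A_{\rho_n}\phi(X)]|\le C_n^{1/2}\big(\|\phi(X)\|+\eta_n\|\phi'\|_\infty\big),\qquad\phi\in\T.
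\]
Then $\{\rho_n\}$ is tight, and each weak limit point $\rho$ has $I(X;\rho)\le C$.
\end{lemma}

\begin{proof}
Choose $\phi_R\in\T$ with $0\le\phi_R'\le1$, with $\phi_R=0$ on $[-R,R]$, and with $\phi_R'=1$ outside $[-R-1,R+1]$. Then $\nabla_y\phi_R\ge0$ for all $y$, and $\nabla_y\phi_R\ge1/2$ for $|y|\ge4R+4$. Hence
\[
\limsup_n\rho_n(|y|\ge4R+4)\le2C^{1/2}\|\phi_R(X)\|.
\]
The right side tends to $0$ as $R\to\infty$, which proves tightness. The function $y\mapsto E[\nabla_y\phi(X)]$ is bounded and continuous, so the assumed inequality passes to weak limits.
\end{proof}

When $K(X)<\infty$, we call $\rho$ \emph{optimal} if $I(X;\rho)=K(X)$.

\begin{proposition}\label{prop:K}
\begin{enumerate}[(a)]
\item If $K(X)<\infty$, an optimal $\rho$ exists, and all optimal measures have the same score. If also the characteristic function of $X$ vanishes identically on no open interval, the optimal measure is unique.
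\item $K(X)\ge1/\sigma^2$, with equality if and only if $X$ is infinitely divisible.
\item If $X_1,X_2$ are independent, non-degenerate and square-integrable, then
\[
\frac1{K(X_1+X_2)}\ge\frac1{K(X_1)}+\frac1{K(X_2)}.
\]
\item $1/K(X)=\inf\{\var\phi(X):\phi\in\T,\ E[\nabla_y\phi(X)]\ge1\text{ for all }y\in\R\}$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Existence follows by applying Lemma \ref{lem:tight} to a minimizing sequence. If $\rho_1,\rho_2$ are optimal with scores $\psi_1,\psi_2$, their average has score $(\psi_1+\psi_2)/2$. Strict convexity of $\|\cdot\|^2$ forces $\psi_1(X)=\psi_2(X)$. Now \eqref{eq:score}, applied to exponentials, gives $\Psi_{\rho_1}'(u)=\Psi_{\rho_2}'(u)$ whenever $E[e^{iuX}]\ne0$. If such $u$ are dense, equality holds everywhere. Since $-\Psi_\rho''$ is the characteristic function of $\rho$, we get $\rho_1=\rho_2$.

(b) Center $X$. Every score satisfies $E[X\psi(X)]=1$. So $\|\psi(X)\|^2\ge1/\sigma^2$, with equality exactly when $\psi(X)=X/\sigma^2$. By Lemma \ref{lem:stein}, $x/\sigma^2$ is the score of $\rho$ exactly when $X$ has the law of $Z_{\sigma^2}^\rho$. Together with (a), this proves (b).

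(c) We follow Stam's projection argument \cite{Stam}. Let $\rho_i$ be optimal for $X_i$, with score $\psi_i$. Since $A_\rho$ commutes with translations, we may apply \eqref{eq:score} to each summand conditionally on the other. This shows that $\theta\rho_1+(1-\theta)\rho_2$ has the score
\[
E[\theta\psi_1(X_1)+(1-\theta)\psi_2(X_2)\,|\,X_1+X_2]
\]
for the sum. Thus $K(X_1+X_2)\le\theta^2K(X_1)+(1-\theta)^2K(X_2)$, and we minimize over $\theta\in[0,1]$. If only one $K(X_i)$ is finite, put all the weight on it. If neither is, there is nothing to prove.

(d) Call the infimum $v$. If $\phi$ is admissible and $\psi$ is a score, then $1\le E[\psi(X)\phi(X)]\le\|\psi(X)\|(\var\phi(X))^{1/2}$. Hence $v\ge1/K(X)$.

For the converse, let $\T_0$ consist of the $\phi\in\T$ whose derivative has limits at $\pm\infty$. For such $\phi$, the function $b_\phi(y)=E[\nabla_y\phi(X)]$ extends continuously to $[-\infty,\infty]$. The expression $2\int b_\phi\,d\rho-\|\phi(X)\|^2$ is concave in $\phi\in\T_0$. It is continuous and affine in $\rho$ on the compact convex set of probability measures on $[-\infty,\infty]$. The minimax theorem \cite{Fan} therefore gives
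\[
\min_\rho\sup_{\phi\in\T_0}\Big\{2\int b_\phi\,d\rho-\|\phi(X)\|^2\Big\}
=\sup_{\phi\in\T_0}\Big\{2\inf_yb_\phi(y)-\|\phi(X)\|^2\Big\}.
\]
If $\rho$ charges $\{\pm\infty\}$, multiples of the functions $\phi_R$ of Lemma \ref{lem:tight} make the inner supremum infinite. So the left side is $K(X)$. The right side is at most $\sup_{b\ge0}(2b-vb^2)=1/v$.
\end{proof}

\begin{remark}
Let $X$ be centered, and consider estimating $\theta$ by $\phi(X+\theta)$, where $\phi\in\T$ and $E[\phi(X)]=0$. The constraint in (d) says that the estimator is never biased toward the origin. So (d) is a one-sided version of Barankin's bound \cite{Barankin}. By (b), $X$ is infinitely divisible if and only if the observation itself has the least variance at $\theta=0$ among these estimators.
\end{remark}

\section{L\'evy limit of the least favorable noise}\label{sec:levy}

This section proves our main theorem, which assumes no regularity of $X$. To a noise $Y$ of variance $\e^2$ we attach the probability measure
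\[
\rho_Y(dy)=\e^{-2}y^2P(Y\in dy).
\]
Since $E[Y\phi(X)]=0$, we have the exact identity
\begin{equation}\label{eq:key}
E[Y\phi(S)]=E\big[Y(\phi(X+Y)-\phi(X))\big]=\e^2E[A_{\rho_Y}\phi(X)].
\end{equation}
It holds for every Lipschitz $\phi$, because $\rho_Y$ has no mass at $0$.

\begin{theorem}\label{thm:main}
Let $X$ be any random variable with $0<\sigma^2<\infty$. Then
\[
\lim_{\e\downarrow0}\frac{L(X,\e)-\sigma^2+\e^2}{\e^4}=K(X)\in[\sigma^{-2},\infty].
\]
If $K=K(X)$ is finite, the following also hold for any choice of least favorable noises $\hat Y_\e$.
\begin{enumerate}[(a)]
\item For every optimal $\rho$ and every $\e>0$,
\[
\frac{\e^4}{\sigma^2+\e^2}\le D(X,\e)\le\Delta(Z^\rho_{\e^2})\le\frac{\e^4}{K^{-1}+\e^2}.
\]
In particular, $Z^\rho_{\e^2}$ attains the maximal prediction error up to $o(\e^4)$.
\item Every sequence $\e\downarrow0$ has a subsequence along which $\rho_{\hat Y_\e}$ converges weakly to an optimal $\rho$. Along it, for each $t>0$, the sum of $\lfloor t/\e^2\rfloor$ independent copies of $\hat Y_\e$ converges in law to $Z^\rho_t$. If the optimal measure is unique, no subsequence is needed.
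\item If $\psi$ is the optimal score, then $\e^{-2}E[\hat Y_\e|X+\hat Y_\e]\to\psi(X)$ in $L^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
We begin with (a). The first inequality is \eqref{eq:test} with $\phi(x)=x-E[X]$, and the second is \eqref{eq:D}. For the third, put $t=\e^2$ and $Y=Z^\rho_t$. Apply Lemma \ref{lem:stein} conditionally on $X$, and then \eqref{eq:score} conditionally on $Y$. For $\phi\in\T$ this gives
\[
E[Y\phi(S)]=tE[A_\rho\phi(S)]=tE[\psi(X)\phi(S)].
\]
Hence $E[Y|S]=tE[\psi(X)|S]$. Consequently, for every real $\theta$,
\[
E[Y|S]=E[\theta Y+(1-\theta)t\psi(X)\,|\,S].
\]
Jensen's inequality and independence yield $\Delta(Y)\le\theta^2t+(1-\theta)^2t^2K$. The choice $\theta=tK/(1+tK)$ proves the third inequality.

In particular $D(X,\e)/\e^4\le K(X)$, and this is trivially true when $K(X)=\infty$. Now suppose that $\e_n\downarrow0$ and $C_n:=D(X,\e_n)/\e_n^4\to C<\infty$. Put $Y_n=\hat Y_{\e_n}$ and $\rho_n=\rho_{Y_n}$. By \eqref{eq:key} and \eqref{eq:test},
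\[
|E[A_{\rho_n}\phi(X)]|\le C_n^{1/2}\|\phi(X+Y_n)\|
\le C_n^{1/2}\big(\|\phi(X)\|+\e_n\|\phi'\|_\infty\big).
\]
By Lemma \ref{lem:tight}, $\{\rho_n\}$ is tight, and each limit point $\rho$ satisfies
\[
K(X)\le I(X;\rho)\le C\le K(X).
\]
This proves the limit formula, including the case $K(X)=\infty$. It also proves the first assertion of (b).

For the second assertion, note that $E[e^{iuY_n}]=1+\e_n^2\Psi_{\rho_n}(u)$. If $\rho_n\to\rho$ weakly, then $\Psi_{\rho_n}(u)\to\Psi_\rho(u)$. The $\lfloor t/\e_n^2\rfloor$-th power therefore tends to $e^{t\Psi_\rho(u)}$.

Finally, let $H_\e=\e^{-2}E[\hat Y_\e|X+\hat Y_\e]$. We have shown that $\|H_\e\|^2\to K=\|\psi(X)\|^2$. For $\phi\in\T$,
\[
E[H_\e\phi(X)]=E[H_\e\phi(X+\hat Y_\e)]+O(\e)=E[A_{\rho_{\hat Y_\e}}\phi(X)]+O(\e).
\]
By (b) and Proposition \ref{prop:K}(a), this tends to $E[\psi(X)\phi(X)]$. By density the convergence extends to $\phi=\psi$. Expanding $\|H_\e-\psi(X)\|^2$ proves (c).
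\end{proof}

\begin{remark}
By Proposition \ref{prop:K}(b), the outer bounds in (a) coincide exactly when $X$ is infinitely divisible. This recovers the solution of \cite{EKR}. For every other signal, the best predictor beats the best linear predictor by at least a constant times $\e^4$ for small $\e$, against every noise of variance $\e^2$. The upper bound in (a) says that the maximal prediction error is at least $1/(K+\e^{-2})$. With $J(X)$ in place of $K$ this is the van Trees bound for Gaussian noise \cite{GL}. The theorem shows that $K$ is the best possible constant.
\end{remark}

We now solve the minimization in \eqref{eq:K} for three classes of signals.

\begin{proposition}\label{prop:examples}
\begin{enumerate}[(a)]
\item If $X$ is bounded, then $K(X)=J(X)$, and $I(X;\rho)=\infty$ for all $\rho\ne\delta_0$.
\item Let $X$ have density $e^{-V}$, where $V$ is even and $C^2$, and $V''$ is non-negative and non-decreasing on $[0,\infty)$. If $J(X)<\infty$, then $\delta_0$ is optimal.
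\item Let $X$ take the values $n=0,1,\dots$ with probabilities $p_n>0$. Put $q_0=0$ and $q_n=p_{n-1}/p_n$. If $(q_n)$ is convex and $\sum p_nq_n^2<\infty$, then $\delta_1$ is optimal and $K(X)=\sum p_n(q_n-1)^2$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $I(X;\rho)<\infty$. By \eqref{eq:score}, $E[A_\rho\phi(X)]=0$ whenever $\phi(X)=0$ almost surely.

(a) Let $r$ be the essential supremum of $X$. Take $\phi\in\T$ with $\phi=0$ on $(-\infty,r]$ and $\phi'>0$ on $(r,\infty)$. Then $E[\nabla_y\phi(X)]$ is non-negative, and it is positive for $y>0$. So $\rho(0,\infty)=0$. In the same way, a lower bound on $X$ gives $\rho(-\infty,0)=0$.

(b) The score of $\delta_0$ is $\psi=V'$. Put $\psi_N(x)=\int_0^x\min(V'',N)$. The density is symmetric and unimodal, so $P(|X+y|\le s)$ is largest at $y=0$. Hence $E[\psi_N'(X+y)]\ge E[\psi_N'(X)]=E[\psi(X)\psi_N(X)]$ for all $y$. It follows that
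\begin{equation}\label{eq:verify}
I(X;\rho)\ge2E[\psi(X)\psi_N(X)]-\|\psi_N(X)\|^2\longrightarrow\|\psi(X)\|^2
\end{equation}
as $N\to\infty$, by dominated convergence.

(c) As in (a), $\rho$ lives on $[0,\infty)$. Testing with $\sin^2(\pi x)$ and then with $\sin(2\pi x)$ shows that it lives on $\{1,2,\dots\}$. The score of $\delta_1$ is $\psi(n)=q_n-1$, which is increasing and convex. Choose $\psi_N\in\T$ with $\psi_N(0)=-1$ and $\psi_N(n+1)-\psi_N(n)=\min(q_{n+1}-q_n,N)$. By convexity, $\nabla_y\psi_N(X)\ge\nabla_1\psi_N(X)$ for integers $y\ge1$. So \eqref{eq:verify} holds again.
\end{proof}

For example, Gaussian noise is least favorable up to $o(\e^4)$ for densities proportional to $e^{-|x|^p}$ with $p\ge2$. Centered Poisson noise has this property for $p_n$ proportional to $\theta^n/(n!)^\nu$ with $\nu\ge1$.

\section{Distribution of the least favorable noise for densities with jumps}\label{sec:jump}

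This section computes the law of the least favorable noise under the following hypothesis.
\begin{itemize}
\item[(H)] $X$ has a density $f$ of bounded variation which vanishes outside a bounded interval $[l,r]$, and $f_0:=\min\{f(l+),f(r-)\}>0$.
\end{itemize}
Here $K(X)=\infty$, by Proposition \ref{prop:examples}(a). We take $f$ right continuous. Let $x_j$ be its jump points, which include $l$ and $r$ and may be infinite in number. Put
\[
\alpha_j=f(x_j-),\quad\beta_j=f(x_j+),\quad c_j=\beta_j-\alpha_j,\quad d_j(u)=\alpha_j(1-u)+\beta_ju.
\]
For $0<u<1$, define
\begin{equation}\label{eq:k}
w(u)=\sum_j\frac{c_j^2}{d_j(u)},\qquad k(u)=\frac1{w(u)}.
\end{equation}
The series converges because $d_j(u)\ge|c_j|\min(u,1-u)$.

By the Cauchy--Schwarz inequality, $k(u)$ is the infimum of $\sum a_j^2d_j(u)$ over finitely supported sequences with $\sum a_jc_j=1$. So $k$ is concave. The jumps at $l$ and $r$ give $k(u)\le\min(u,1-u)/f_0$. Thus $k$ extends to a Lipschitz function on $[0,1]$ with $k(0)=k(1)=0$. With $U$ uniform on $(0,1)$ and independent of $X$, set
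\begin{equation}\label{eq:Wstar}
W_*=-k'(U),\qquad\kappa=\Big(\int_0^1k'(u)^2\,du\Big)^{1/2}.
\end{equation}
Then $W_*$ is a bounded noise of variance $\kappa^2>0$.

We need three lemmas. The first measures the cost of large noise values.

\begin{lemma}\label{lem:edge}
Let $X$ be any signal with values in $[l,r]$. For every noise $Y$ and every $h>0$,
\[
\Delta(Y)\ge\tfrac14\min\{P(X<l+h/2),\,P(X>r-h/2)\}\;E[Y^2;|Y|\ge h].
\]
\end{lemma}

\begin{proof}
Since $S-r\le Y\le S-l$, we have $|E[Y|S]|\ge\dist(S,[l,r])$. This distance is at least $|Y|/2$ on each of the disjoint events $\{Y\ge h,\,X>r-h/2\}$ and $\{Y\le-h,\,X<l+h/2\}$. The claim follows by independence.
\end{proof}

For a noise $W$ with distribution function $F$, let $m(s)=-E[W;W\le s]$. This function is non-negative and vanishes where $F\in\{0,1\}$. Define
\[
\Phi(W)=\int_{\{0<F<1\}}m(s)^2\,w(F(s))\,ds.
\]
The second lemma, proved in the Appendix, identifies $\Phi$ as the limit of $\Delta$ at small scales.

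\begin{lemma}\label{lem:local}
Assume (H).
\begin{enumerate}[(a)]
\item If $W$ is a bounded noise, then $\lambda^{-3}\Delta(\lambda W)\to\Phi(W)$ as $\lambda\downarrow0$. If $f$ is a step function with finitely many steps, the two sides are equal whenever $2\lambda\|W\|_\infty<\min_{i\ne j}|x_i-x_j|$.
\item If $\lambda_n\downarrow0$, and the noises $W_n$ are bounded in $L^2$ and converge in law to $W$, then $\liminf_n\lambda_n^{-3}\Delta(\lambda_nW_n)\ge\Phi(W)$.
\end{enumerate}
\end{lemma}

The third lemma solves the limiting problem. The use of the Cauchy--Schwarz inequality on quantile functions is a classical device in the theory of order statistics; see \cite{Moriguti}.

\begin{lemma}\label{lem:limit}
Assume (H). Every noise $W$ of variance $\kappa^2$ satisfies $\Phi(W)\ge\kappa^2$. Equality holds if and only if $W$ has the law of $W_*$.
\end{lemma}

\begin{proof}
Let $Q$ be the quantile function of $W$. Since $E[W]=0$ and $\int_0^1k'=0$,
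\begin{align*}
m(s)&=-E\big[W(\one_{\{W\le s\}}-\one_{\{0\le s\}})\big],\\
k(F(s))&=\int_0^1k'(u)\big(\one_{\{Q(u)\le s\}}-\one_{\{0\le s\}}\big)\,du.
\end{align*}
Integrating in $s$ gives
\begin{equation}\label{eq:two}
\int m\,ds=\kappa^2,\qquad\int k(F)\,ds=-\int_0^1k'Q\,du\le\kappa^2 .
\end{equation}
The last inequality is an equality exactly when $Q=-k'$ almost everywhere. Since $kw=1$,
\[
\kappa^4=\Big(\int m\,ds\Big)^2\le\Phi(W)\int k(F)\,ds\le\kappa^2\Phi(W).
\]
This proves the inequality and shows that equality requires $Q=-k'$. Conversely, if $Q=-k'$, then $m(s)=\int_0^{F(s)}k'=k(F(s))$. So $\Phi(W)=\int k(F)\,ds=\kappa^2$.
\end{proof}

\begin{theorem}\label{thm:jump}
Assume (H), and define $W_*$ and $\kappa$ by \eqref{eq:k} and \eqref{eq:Wstar}. As $\e\downarrow0$,
\[
L(X,\e)=\sigma^2-\e^2+\frac{\e^3}{\kappa}+o(\e^3).
\]
For any choice of least favorable noises, $\hat Y_\e/\e$ converges in law to $W_*/\kappa$.
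\end{theorem}

\begin{proof}
Put $\lambda=\e/\kappa$. The noise $\lambda W_*$ has variance $\e^2$. So Lemmas \ref{lem:local}(a) and \ref{lem:limit} give
\begin{equation}\label{eq:limsup}
\limsup_{\e\downarrow0}\lambda^{-3}D(X,\e)\le\kappa^2 .
\end{equation}
The variables $W_\lambda=\hat Y_\e/\lambda$ have variance $\kappa^2$, so they are tight. Lemma \ref{lem:edge} with $h=M\lambda$, together with \eqref{eq:limsup}, yields
\[
\limsup_{\lambda\downarrow0}E[W_\lambda^2;|W_\lambda|\ge M]\le\frac{8\kappa^2}{f_0M}.
\]
Hence every subsequential limit $W$ is centered and has variance exactly $\kappa^2$. Along such a subsequence, Lemmas \ref{lem:limit} and \ref{lem:local}(b) give
\[
\kappa^2\le\Phi(W)\le\liminf\lambda^{-3}D(X,\e).
\]
By \eqref{eq:limsup}, equality holds throughout. So $W$ has the law of $W_*$, and $D(X,\e)\sim\kappa^2\lambda^3=\e^3/\kappa$.
\end{proof}

\begin{remark}
Suppose (H) holds and $f$ is continuous on $(l,r)$, as for a truncated normal or truncated exponential law. With $\beta=f(l+)$ and $\alpha=f(r-)$, we have $k(u)=u(1-u)/(\beta(1-u)+\alpha u)$. Integration gives $\kappa^2=1/(3\alpha\beta)$, so
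\[
D(X,\e)\sim\sqrt{3f(l+)f(r-)}\;\e^3 .
\]
Inverting $-k'$ shows that $W_*$ has density
\[
\tfrac12\sqrt{\alpha\beta}\,\big(1+(\beta-\alpha)y\big)^{-3/2},\qquad-1/\beta<y<1/\alpha .
\]
The limit depends only on the two boundary values of $f$. It is uniform when they agree.
\end{remark}

For step densities there is no error term. To prove this we construct a single predictor that is good against every noise.

\begin{theorem}\label{thm:step}
Let the density of $X$ be a step function with finitely many steps. There is $\e_0>0$ such that, for $0<\e<\e_0$,
\[
L(X,\e)=\sigma^2-\e^2+\frac{\e^3}{\kappa},
\]
and a noise is least favorable if and only if it has the law of $\e W_*/\kappa$.
\end{theorem}

\begin{proof}
Hypothesis (H) holds, with $[l,r]$ the convex hull of the support. Let $n$ be the number of jumps. The function $k$ is now rational, concave and not affine, with no pole in $[0,1]$. So $-k'$ is a continuous, strictly increasing map of $[0,1]$ onto an interval $B=[s_-,s_+]$ with $s_-<0<s_+$. Let $F$ be the distribution function of $W_*$. Then $-k'(F(s))$ is the point of $B$ nearest to $s$.

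Since $k\le d_j/c_j^2$, the rational function $\gamma_j=-c_jk/d_j$ extends continuously to $[0,1]$. From $kw=1$ and $k^2w'=-k'$ we get
\begin{equation}\label{eq:gamma}
-\sum_jc_j\gamma_j=1,\qquad-\sum_jc_j\gamma_j^2=-k'.
\end{equation}
Put $g_j=\gamma_j\circ F$. For the jump at $r$ we have $\gamma_j(u)=k(u)/(1-u)$, so $g_j=s_+$ on $[s_+,\infty)$. Likewise, for the jump at $l$ we have $g_j=s_-$ on $(-\infty,s_-]$. Let $H=\max_j\|g_j\|_\infty$, so that $H\ge|s_\pm|$. Fix $M\ge2H$ with
\begin{equation}\label{eq:M}
\tfrac38f_0M-6nH\|f\|_\infty\ge2 .
\end{equation}
Put $\lambda=\e/\kappa$, and let $\e$ be so small that $2M\lambda<\min_{i\ne j}|x_i-x_j|$. Define
\[
\phi_0(x)=\lambda\sum_jg_j\Big(\frac{x-x_j}{\lambda}\Big)\one_{\{|x-x_j|\le M\lambda\}},\qquad
\phi(x)=\begin{cases}x-l,&x<l+\lambda s_-,\\x-r,&x>r+\lambda s_+,\\\phi_0(x),&\text{otherwise.}\end{cases}
\]
Let $R(y)=E[2y\phi(X+y)-\phi(X+y)^2]$. We claim that
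\begin{equation}\label{eq:cert}
R(y)\ge\tfrac32\lambda y^2-\tfrac12\kappa^2\lambda^3\quad\text{for all }y,\text{ strictly if }y\notin\lambda B.
\end{equation}

First let $y=\lambda z$ with $|z|\le M$. Write $f_j=\alpha_j\one_{(-\infty,0)}+\beta_j\one_{[0,\infty)}$ and
\[
G_p(z)=\sum_j\int_{-M}^Mg_j(s)^pf_j(s-z)\,ds,\qquad p=1,2.
\]
By the choice of $\lambda$, the windows in $\phi_0$ are disjoint, and $f(x_j+\lambda(s-z))=f_j(s-z)$ for $|s|\le M$. Therefore
\begin{equation}\label{eq:R0}
E[2y\phi_0(X+y)-\phi_0(X+y)^2]=\lambda^3\big(2zG_1(z)-G_2(z)\big).
\end{equation}
We have $G_p'=-\sum_jc_jg_j^p$. So \eqref{eq:gamma} gives $G_1'=1$ and $G_2'=-k'\circ F$. To find the constants of integration, use $E[f_j(s-W_*)]=d_j(F(s))$ and $g_j\,d_j(F)=-c_jk(F)$. Together with $\sum c_j=0$, \eqref{eq:gamma} and the equality case of \eqref{eq:two}, these give
\[
E[G_1(W_*)]=0,\qquad E[G_2(W_*)]=\int k(F)\,ds=\kappa^2 .
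\]
It follows that
\[
G_1(z)=z,\qquad G_2(z)=\tfrac12\big(z^2+\kappa^2-\dist(z,B)^2\big).
\]
So \eqref{eq:R0} equals $\frac12\lambda^3(3z^2-\kappa^2+\dist(z,B)^2)$.

Replacing $\phi_0$ by $\phi$ can only increase this quantity. Indeed, $2y\phi-\phi^2=y^2-(y-\phi)^2$. If $x=X+y>r+\lambda s_+$, then $\phi_0(x)=\lambda s_+<\phi(x)\le y$. The left end is symmetric. This proves \eqref{eq:cert} for $|y|\le M\lambda$.

Next let $y>M\lambda$. On $\{X+y\le r+\lambda s_+\}$ we have $\phi(X+y)=\phi_0(X+y)$. There the integrand of $R(y)$ is at least $-3\lambda Hy$, and it is non-zero with probability at most $2nM\lambda\|f\|_\infty\le2ny\|f\|_\infty$. On the complementary event, $0<\phi(X+y)\le y$, so the integrand is non-negative. That event contains $\{X>r-M\lambda/2\}$, on which $\phi(X+y)>y/2$ and the integrand is at least $3y^2/4$. This last event has probability at least $f_0M\lambda/2$. By \eqref{eq:M}, $R(y)\ge2\lambda y^2$. The case $y<-M\lambda$ is symmetric, and \eqref{eq:cert} is proved.

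Now let $Y$ be any noise of variance $\e^2=\kappa^2\lambda^2$. By \eqref{eq:test} and \eqref{eq:cert},
\[
\Delta(Y)\ge E[R(Y)]\ge\kappa^2\lambda^3=\e^3/\kappa .
\]
Equality requires $Y\in\lambda B$ almost surely. For such $Y$, Lemma \ref{lem:local}(a) gives $\Delta(Y)=\lambda^3\Phi(Y/\lambda)$. By Lemma \ref{lem:limit}, this equals $\kappa^2\lambda^3$ exactly when $Y/\lambda$ has the law of $W_*$.
\end{proof}

\begin{remark}
If $X$ is uniform, then uniform noise is least favorable on the whole range $0<\e\le\sigma$. To see this, take $X$ on $[-\frac12,\frac12]$ and $Y$ uniform on $[-a,a]$, where $a=\sqrt3\,\e\le\frac12$. Then $E[Y|S]=\phi(S)$ with $\phi(x)=\frac12\operatorname{sign}(x)(|x|-\frac12+a)_+$. For this $\phi$, the even function $R(y)-\frac32ay^2+\frac16a^3$ vanishes on $[0,a]$. It equals $(y-a)^2(5y+a)/12$ on $[a,1-a]$, and it has derivative $(\frac12-a)(3y-\frac12)\ge0$ beyond $1-a$. So it is non-negative, and \eqref{eq:test} shows that $Y$ is a minimizer in \eqref{eq:D}.
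\end{remark}

\section{Order of $D(X,\e)$ for Beta-type densities}\label{sec:beta}

In Sections \ref{sec:levy} and \ref{sec:jump}, the noise was described at scale $1$ and at scale $\e$ respectively. We now show that an intermediate scale can be needed when the two ends of the density behave differently. We write $\asymp$ for two-sided bounds with positive constants that depend only on the law of $X$.

\begin{theorem}\label{thm:beta}
Let $0<a\le b$. Suppose $X$ has a $C^1$ density $f$ on $(0,1)$ with
\[
f(x)\asymp x^{a-1}(1-x)^{b-1},\qquad|f'(x)|\le\frac{Cf(x)}{x(1-x)}.
\]
Then, as $\e\downarrow0$,
\[
D(X,\e)\asymp\begin{cases}\e^{2+2b/(2+b-a)},&a<2,\\\e^4\log(1/\e),&a=2,\\\e^4,&a>2.\end{cases}
\]
\end{theorem}

The assumption $a\le b$ costs nothing, since we may replace $X$ by $1-X$.

\begin{proof}
If $a>2$, then $J(X)<\infty$ and Theorem \ref{thm:main} applies. So let $a\le2$. Put $\Lambda(h)=h^{a-2}$ if $a<2$, and $\Lambda(h)=\log(1/h)$ if $a=2$. We shall prove that, for $4\e\le h\le1/8$,
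\begin{equation}\label{eq:beta}
c\min\{\e^4\Lambda(h),\e^2h^b\}\le D(X,\e)\le C\big(\e^4\Lambda(h)+\e^2h^b\big).
\end{equation}
The theorem follows on taking $h=4\e^{2/(2+b-a)}$ if $a<2$, and $h=4(\e^2\log(1/\e))^{1/b}$ if $a=2$.

For the lower bound, let $Y$ be a noise of variance $\e^2$. If $\rho_Y(|y|\ge h)\ge1/2$, then Lemma \ref{lem:edge} gives $\Delta(Y)\ge c\e^2h^b$. Otherwise take the non-decreasing function $\phi(x)=-1/\max(x,h)$. For $|y|<h$ and $x\ge2h$ we have $\nabla_y\phi(x)\ge1/(2x^2)$. So \eqref{eq:key} gives
\[
E[Y\phi(S)]\ge\tfrac14\e^2E[X^{-2};X\ge2h]\ge c\e^2\Lambda(h).
\]
Also $\max(X,h)\le\max(S,h)(1+|Y|/h)$. Hence
\[
\|\phi(S)\|^2\le E[(1+|Y|/h)^2]\;E[\max(X,h)^{-2}]\le C\Lambda(h).
\]
By \eqref{eq:test}, $\Delta(Y)\ge c\e^4\Lambda(h)$.

For the upper bound, let $V$ be independent of $X$, equal to $0$ with probability $1-p$, and uniform on $(0,h)$ otherwise. Its variance is $h^2(p/3-p^2/4)$. Since $h\ge4\e$, we can choose $p\le1/2$ to make this equal to $\e^2$, and then $ph^2\le5\e^2$. Put $Y=V-E[V]$ and $T=X+V$. The density $f_T$ of $T$ is at least $f/2$, and $E[Y|T]=N(T)/f_T(T)$, where
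\[
N(x)=E\big[Y(f(x-V)-f(x))\big],\qquad|N(x)|\le p\int_0^h|f(x-v)-f(x)|\,dv.
\]
For $0<x<2h$ we have $P(X\le x)\le Chf(x)$, so $|N(x)|\le Cphf(x)$. For $2h\le x\le1-h$, the bound on $f'$ gives $|N(x)|\le Cph^2f(x)/(x(1-x))$. Since $b\ge a$,
\[
E\big[E[Y|T]^2;T\le1-h\big]\le Cp^2h^4\Big(h^{a-2}+\int_{2h}^{1-h}x^{a-3}(1-x)^{b-3}dx\Big)\le C\e^4\Lambda(h).
\]
On the remaining event, Jensen's inequality and independence give
\[
E\big[E[Y|T]^2;T>1-h\big]\le E[Y^2;X>1-2h]\le C\e^2h^b.
\]
Adding the two estimates proves \eqref{eq:beta}.
\end{proof}

\begin{remark}
Let $a<\min(b,2)$. For any fixed non-degenerate noise $W$, the argument of Lemma \ref{lem:edge} at the left end gives $\Delta(\e W)\ge c_W\e^{2+a}$ for small $\e$. Since $2b/(2+b-a)>a$, every noise of fixed shape, including the Gaussian, misses the order of $D(X,\e)$ by a power of $\e$. The correct order is reached by rare jumps of size about $\e^{2/(2+b-a)}$ toward the thinner end of the density.
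\end{remark}

\section{Appendix}

It remains to prove Lemma \ref{lem:local}.

\begin{proof}[Proof of Lemma \ref{lem:local}]
(a) The conditional mean of $W$ given $X+\lambda W=x$ is
\[
g_\lambda(x)=\frac{E[Wf(x-\lambda W)]}{E[f(x-\lambda W)]},
\]
with $0/0=0$. It is bounded by $\|W\|_\infty$. Let $\mu$ be the finite signed measure with $f(x)=\mu(-\infty,x]$. By Fubini's theorem,
\[
E[Wf(x-\lambda W)]=-\int m\Big(\frac{x-z}\lambda\Big)\mu(dz).
\]
Since $\Delta(\lambda W)=\lambda^2\int g_\lambda(x)E[Wf(x-\lambda W)]\,dx$, we obtain
\begin{equation}\label{eq:app}
\lambda^{-3}\Delta(\lambda W)=-\iint g_\lambda(z+\lambda s)\,m(s)\,ds\,\mu(dz).
\end{equation}
The function $m$ is integrable, so dominated convergence applies. There are three kinds of points $z$.

If $z=x_j$, then $\mu\{z\}=c_j$. For $s\ne W$, the value $f(x_j+\lambda(s-W))$ tends to $\alpha_j\one_{\{W>s\}}+\beta_j\one_{\{W<s\}}$. So, for almost every $s$ with $m(s)>0$,
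\begin{equation}\label{eq:glimit}
g_\lambda(x_j+\lambda s)\longrightarrow-\frac{c_jm(s)}{d_j(F(s))}.
\end{equation}
The jump points together contribute $\Phi(W)$ to the limit of \eqref{eq:app}.

If $f$ is continuous and positive at $z$, then $g_\lambda(z+\lambda s)\to E[W]=0$.

Finally, the set $\mathcal Z$ of continuity points at which $f=0$ is $|\mu|$-null. Indeed, the coarea formula \cite[Theorem 3.40]{AFP} states that $|\mu|(\mathcal Z)=\int|\mu_t|(\mathcal Z)\,dt$, where $\mu_t$ is the distributional derivative of $\one_{\{f>t\}}$. For $t\ne0$, this indicator is constant near each point of $\mathcal Z$, so $|\mu_t|(\mathcal Z)=0$. This proves the limit.

If $f$ is a step function, $\mu$ is carried by the jump points. Also $m(s)>0$ implies $|s-W|\le2\|W\|_\infty$ almost surely. Under the stated bound on $\lambda$, the two sides of \eqref{eq:glimit} are therefore equal, and so $\lambda^{-3}\Delta(\lambda W)=\Phi(W)$.

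(b) By Skorokhod's theorem we may assume $W_n\to W$ almost surely. The $L^2$ bound then gives convergence in $L^1$. Fix a finite set $\mathcal J$ of jump indices and functions $g_j\in C_c(\R)$ for $j\in\mathcal J$. Apply \eqref{eq:test} with
\[
\phi(x)=\lambda_n\sum_{j\in\mathcal J}g_j\Big(\frac{x-x_j}{\lambda_n}\Big).
\]
For large $n$ the summands have disjoint supports, and hence
\[
\lambda_n^{-3}\Delta(\lambda_nW_n)\ge\sum_{j\in\mathcal J}E\int\big(2W_ng_j(s)-g_j(s)^2\big)f\big(x_j+\lambda_n(s-W_n)\big)\,ds.
\]
The last factor is bounded, and for $s\ne W$ it has the same limit as in (a). So the right side converges to
\[
\sum_{j\in\mathcal J}\int\big(-2c_jm\,g_j-d_j(F)\,g_j^2\big)\,ds.
\]
On $\{0<F<1\}$, the $j$-th integrand is maximized at $g_j=-c_jm/d_j(F)$; elsewhere it is maximized at $g_j=0$. Truncating this function and approximating it in $L^2(\R)$ by members of $C_c(\R)$, we obtain
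\[
\liminf_n\lambda_n^{-3}\Delta(\lambda_nW_n)\ge\sum_{j\in\mathcal J}\int_{\{0<F<1\}}\frac{c_j^2m^2}{d_j(F)}\,ds.
\]
Letting $\mathcal J$ increase to the set of all jump indices proves (b).
\end{proof}

\end{document}
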